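\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pall}{p_{\text{all}}}
\newcommand{\muall}{\mu_{\text{all}}}
\newcommand{\hmu}{\hat{\mu}_{\text{all}}}
\newcommand{\down}{{\downarrow}}
\newcommand{\minihead}[1]{\vspace{.45em}\noindent\textbf{#1.} }

\begin{document}
\title{Proof: The Cost of Learning the Optimal Allocation\\ from Several Monotone Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the estimation of the mean of a bounded statistic over the records that match an expensive predicate. \textsc{ABae} attains the $N^{-1}$ error rate of the optimal stratified allocation, with a factor that grows with the number of strata. We determine how small this factor can be made when a fixed number $d$ of proxies cut the data into $K^d$ equal-sized strata and the positive rate is monotone in each proxy. Our benchmark is the mean squared error of the optimal allocation for per-stratum standard deviations of constant order. Write $L\asymp\log K$, and let the budget $N$ be at least the factor in question. The best worst-case factor has order $L^d$ for one stage of sampling and $L^{d^2/(d+1)}$ for two. For $d\ge2$, its order with unlimited stages is $(L/\log L)^{d-1}$. Three stages attain this when $d\ge3$. When $d=2$, the best three-stage factor has order $L/(\log L)^{1/3}$, and four stages are necessary and sufficient. With one proxy, by contrast, every fixed number $r$ of stages has its own order $L^{1/r}$. The lower bounds apply to all estimators.
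\end{abstract}

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
Symbol & Description \\ \hline
$d$, $K$, $L$ & number of proxies, quantiles per proxy, and $\lfloor\log K\rfloor+1$ (logarithms are base 2)\\
$N$, $r$ & total budget and number of stages\\
$p_k$, $\mu_k$, $\sigma_k$ & positive rate of stratum $k$, and mean and standard deviation of its positives\\
$\pall$, $A$, $V$ & $\sum_kp_k$, \ $\sum_k\sqrt{p_k}$, \ and $(A/\pall)^2$\\
$\rho_r$ & best worst-case ratio of the MSE to $V/N$ using $r$ stages\\
$\langle m\rangle$, $\Lambda$ & $\{0,\dots,m-1\}$, and the grid $\langle L\rangle^d$\\
$|j|$ & height $j_1+\dots+j_d$ of an integer vector $j$\\
$B_j$ & box of strata $k$ with $2^{j_i}\le k_i<2^{j_i+1}$ for all $i$, where $j\in\Lambda$\\
$q_j$, $a_j$, $\tilde A$ & rate of the corner stratum $(2^{j_1},\dots,2^{j_d})$, \ $2^{|j|}\sqrt{q_j}$, \ and $\sum_{j\in\Lambda}a_j$
\end{tabular}
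\caption{Notation.}\label{tab}
\end{table}

\section{Setup}

Each of $d$ proxies ranks the records and divides them into $K\ge2$ quantiles, with the most promising quantile first. This gives strata indexed by $k\in\{1,\dots,K\}^d$. We assume that they have equal size, as they do for one proxy or for proxies with independent ranks. Draws are independent. A draw from stratum $k$ is \emph{positive} with probability $p_k$, in which case it reveals a value in $[0,1]$ with mean $\mu_k$ and standard deviation $\sigma_k$. The target is $\muall=\sum_kp_k\mu_k/\pall$, where $\pall>0$. We assume that the proxies are \emph{monotone}:
\[
p_k\ge p_{k'}\quad\text{whenever }k\le k'\text{ in every coordinate.}
\]
We assume neither calibration nor any formula for combining the proxies.

\citet[Proposition 3.1]{proof} show that a sampler which knows every $p_k$ and $\sigma_k$, and receives the expected number of positives, should allocate in proportion to $\sqrt{p_k}\sigma_k$. Its mean squared error (MSE) is then, up to rounding,
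\[
E^*=\frac{1}{N\pall^2}\Big(\sum_k\sqrt{p_k}\,\sigma_k\Big)^2 .
\]
Their analysis of the two-stage algorithm \textsc{ABae} gives the same rate in $N$, treating the number of strata as a constant. The hidden factor is at least linear in the number of strata in the worst case (Proposition~\ref{abae}). We ask how far any algorithm can reduce it.

An \emph{$r$-stage algorithm} makes at most $N$ draws in at most $r$ batches. It chooses each batch from the earlier outcomes and its own randomness, and it may return any estimate $\hmu$. We allow $r=\infty$. Define
\[
\rho_r=\inf_{r\text{-stage algorithms}}\ \sup_{\text{monotone instances}}\ \frac{\Exp[(\hmu-\muall)^2]}{V/N}.
\]
If every $\sigma_k\ge1/4$, then $V/(16N)\le E^*\le V/(4N)$. Our hard instances have $\sigma_k=1/4$, so on this class our results also determine the best ratio to $E^*$. Some restriction is needed for that comparison, since $E^*=0$ when all $\sigma_k$ vanish.

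We prove (Theorem~\ref{main}) that $\rho_r\asymp\min\{N,t_r\}$, where $t_r$ is as follows.
\begin{equation}\label{rates}
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|cccc}
 & r=1 & r=2 & r=3 & r\ge4\\ \hline
d=1\ (r\text{ fixed and finite}) & L & L^{1/2} & L^{1/3} & L^{1/r}\\
d=2 & L^2 & L^{4/3} & L/(\log L)^{1/3} & L/\log L\\
d\ge3 & L^d & L^{d^2/(d+1)} & (L/\log L)^{d-1} & (L/\log L)^{d-1}
\end{array}
\end{equation}
\citet{proof} also assume that $\pall$ is bounded below. For large $K$ our lower bounds survive this assumption as long as $N\le K^{2d-\varepsilon}$, and the exponent $2d$ is best possible (Proposition~\ref{large}).

\minihead{Big-O convention} The symbols $O$, $\lesssim$ and $\asymp$ hide constants that depend only on $d$. They may also depend on $r$ when $d=1$, and on $\varepsilon$ in statements involving $\varepsilon$. The phrase ``$L$ is large'' refers to a threshold with the same dependence.

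\minihead{Earlier work} The companion paper of \citet{vldb} motivates stratification by monotonicity of the proxy, and merges several proxies into one score by products, maxima or logistic regression. Learning the allocation for unordered strata was studied by \citet{etore} and \citet{carpentier}. For $m$ strata and $N\ge4m$, the latter show that the minimax pseudo-regret is $m^{1/3}N^{-4/3}$ up to logarithms. That is an additive bound which does not shrink with the positive rates. Ours are multiplicative, and allow budgets far below the number of strata.

Order has been exploited in neighboring problems. These include precision curves of a single ranked list \citep{sedghi,xue}, noisy binary search \citep{karp,gretta}, noiseless search in monotone arrays \citep{linial}, and failure probabilities of exactly evaluated monotone functions \citep{bousquet}. We know of no earlier determination of $\rho_r$ for several proxies. Three of our tools are standard: geometric boxes for monotone functions \citep{birge,biau}, inverse-probability weighting \citep{hansen}, and lower bounds in which each round uncovers only one layer of a random instance \citep[e.g.,][]{balkanski}. The square-root plug-in rule is that of \textsc{ABae}.

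\section{Algorithm}\label{alg}

We describe the algorithm for $d\ge2$, large $L$, and either $r\in\{2,3\}$ or $(d,r)=(2,4)$. It works on the grid $\Lambda$ of Table~\ref{tab}. The box $B_j$ has at most $2^{|j|}$ strata, so the main task is to locate the highest boxes that still contain positives.

To \emph{probe} $j\in\Lambda$ is to draw from the corner stratum of $B_j$, which has rate $q_j$. To \emph{survey} $G\subseteq\Lambda$ is to probe $n$ independent uniform points of $G$. If a survey finds $Z_g$ positives at $g$, we put
\[
\tau^G_g=\frac{2^{|g|}\sqrt{Z_g}}{\sum_{g'\in G}2^{|g'|}\sqrt{Z_{g'}}},
\]
with $\tau^G_g=0$ if $Z_g=0$ or $g\notin G$. For an integer $w\ge1$, let $[j]_w$ be $j$ with every coordinate rounded down to a multiple of $w$. The \emph{$w$-cell} of $g\in w\mathbb Z^d$ is $g+\langle w\rangle^d$. Let $x^+$ be the coordinatewise positive part of $x$, and let $X=\{-L,\dots,L-1\}^d$. Set
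\[
n=\lfloor N/5\rfloor,\qquad \lambda=\Big\lfloor\frac{\log L}{8d}\Big\rfloor,\qquad D=\Big\lceil\frac{3d}{2}\log L\Big\rceil .
\]
For $r=2$, set $h=\lceil L^{1/(d+1)}\rceil$. For $r\ge3$, let $\beta=\lambda^{2/3}$ if $(d,r)=(2,3)$ and $\beta=1$ otherwise, and set
\[
t=\beta(L/\lambda)^{d-1},\qquad h=\lceil Lt^{-1/d}\rceil,\qquad w_i=4^i\lambda,\qquad s_i=8^i\cdot2d\lambda\lceil\beta\rceil,\qquad \nu=\lfloor n/(C_0t)\rfloor .
\]
Thus $t\asymp t_r$. The constant $C_0$ is fixed in Section~\ref{stage2}. Given a height $H$, we define for each $i\ge0$ with $2s_i<dh$ the \emph{net}
\[
\mathcal N_i=\{g\in w_i\mathbb Z^d\cap\Lambda:\ H+s_i\le|g|\le H+16s_i\}.
\]

\begin{algorithm}[htbp]
\caption{Aggregation with $d\ge2$ monotone proxies.}\label{code}
\begin{algorithmic}[1]
\State Survey $\Lambda$ (the \emph{pilot}). Separately, probe $x^+$ for $n$ independent uniform $x\in X$. \Comment{Stage 1}
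\State $H\gets$ largest height $|x^+|$ of a positive among the latter probes, or $0$ if there is none
\If{$r=2$}
\State $H^*\gets H$, \ $S\gets\{j\in\Lambda:H-D<|j|\le H+dh\}$, \ $G\gets\emptyset$
\Else
\State For each pair $(i,g)$ with $g\in\mathcal N_i$, make $\nu$ probes at $g$. \Comment{Stage 2}
\State Call the pair positive if one of its probes is positive.
\State $H^*\gets$ largest $|g|$ in a positive pair, or $H$ if there is none
\State Keep the positive pairs with $|g|+dw_i+D>H^*$.
\State $S\gets$ points of $\Lambda$ in the $w_i$-cell of $g$ for some kept pair $(i,g)$
\State $G\gets\{[j]_\lambda:j\in\Lambda,\ H-D<|j|\le H+2s_0\}$\label{lineG}
\State \textbf{if} $r=4$ \textbf{then} $G\gets G\cup\{[j]_\lambda:j\in S\}$ and $S\gets\emptyset$
\State Survey $G$. \Comment{Stage 2 if $r=3$, Stage 3 if $r=4$}
\EndIf
\State $I\gets\{j\in\Lambda:\ |j|\le H^*-D\ \text{ or }\ j\in S\ \text{ or }\ \tau^G_{[j]_\lambda}>0\}$\label{lineI}
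\State $T_j\gets\frac14\big(L^{-d}+\tau^\Lambda_j+\ind\{j\in S\}/|S|+\lambda^{-d}\tau^G_{[j]_\lambda}\big)$ for $j\in I$, where $0/0=0$
\State \Return $\textsc{Estimate}(I,T)$ \Comment{Stage $r$}\label{lineE}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{code} gives the pseudocode. The routine $\textsc{Estimate}(I,T)$ takes positive numbers $T_j$ with $\sum_{j\in I}T_j\le1$ and runs $n$ independent trials. A trial selects $j\in I$ with probability $T_j$ and draws from a uniform stratum of $B_j$. With the remaining probability it does nothing. A positive receives weight $|B_j|/(nT_j)$. The output is the weighted average of the observed values, or $0$ if there are none.

\section{Analysis (Lower Bounds)}

The proof has two steps.
\begin{enumerate}
\item Reduce estimation to obtaining a positive from one hidden box.
\item Hide that box behind layers, of which each stage can uncover only one.
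\end{enumerate}

\subsection{Reduction}

Let $1\le L_0\le L-1$, $\Lambda_0=\langle L_0\rangle^d$ and $b=\lceil d\log L\rceil$. Write $\down R$ for the points of $\Lambda_0$ that lie coordinatewise below some point of $R$. A pair $(J,z)$ is \emph{peaked} if $J=\down J\subseteq\Lambda_0$, $z\in J$, and every $j\in J$ satisfies $j\le z$ or $|j|\le|z|-b$.

\begin{lemma}[$\rho_r$ Lower Bound from a Hidden Peak]\label{hide}
Let $(J,z)$ be a random peaked pair and let $0<\pi\le1$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The number $r$ is finite, and there are random sets $F_1,\dots,F_{r-1}\subseteq J\setminus\{z\}$ such that, for each $j\in\Lambda_0$,
\[
P(j\in J\setminus F_i\mid F_1,\dots,F_{i-1})\le\pi\quad(i<r),\qquad P(j=z\mid F_1,\dots,F_{r-1})\le\pi .
\]
\item[(b)] There is a random set $F\subseteq J\setminus\{z\}$ with $P(j\in J\setminus F\mid F)\le\pi$ for each $j\in\Lambda_0$.
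\end{enumerate}
Then $\rho_r\gtrsim\min\{N,1/\pi\}$, using instances with all $\sigma_k=1/4$. If $0<\varepsilon<1$, $L_0=\lfloor\varepsilon L/(4d)\rfloor$ and $N\le K^{2d-\varepsilon}$, the instances can also be taken to have $\pall\ge1$.
\end{lemma}

\begin{proof}
\emph{Instances.} Put $q=\min\{1,1/(2N\pi)\}$ and $o=L-1-L_0$. For $j\in\langle L-1\rangle^d$, let $\phi(j)=(j-(o,\dots,o))^+\in\Lambda_0$. These boxes are full: $|B_j|=2^{|j|}$. Give rate $q$ to the strata of every such box with $\phi(j)\in J$, and rate $0$ to all other strata. The rates are monotone.

Let $z'=z+(o,\dots,o)$ and $B=B_{z'}$, and let $\xi$ be an independent uniform sign. A positive in stratum $k$ has value $\frac12+\frac{\xi}{4}\ind\{k\in B\}\pm\frac14$, with a fresh uniform sign. Hence
\[
\muall=\tfrac12+\xi\delta,\qquad \delta=\frac{q|B|}{4\pall}.
\]
Every box of nonzero rate has $j\le z'$ or $|j|\le|z'|-b$. These boxes contain at most $(2^d+L^d2^{-b})|B|\le(2^d+1)|B|$ strata. Thus $A\lesssim\sqrt q\,|B|$, and for every $(J,z)$,
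\begin{equation}\label{loss}
\frac{\delta^2}{V/N}=\frac{Nq^2|B|^2}{16A^2}\gtrsim Nq .
\end{equation}

\emph{Coupling.} For each $u\le N$, generate in advance a Bernoulli($q$) coin and a uniform sign. If the $u$th draw is in a stratum of rate $q$, the coin decides whether it is positive and the sign decides its value.

In case (a), define a \emph{reference run} that uses the same coins, signs and algorithmic randomness. It answers Stage $i<r$ with $F_i$ in place of $J$. Call a draw of this run \emph{bad} if its coin is $1$ and its box $j$ satisfies $\phi(j)\in J\setminus F_i$ (in Stage $i<r$) or $\phi(j)=z$ (in Stage $r$).

Whether the $u$th draw belongs to Stage $i$, and its location if so, are determined by the earlier coins and signs, the algorithm's randomness, and $F_1,\dots,F_{i-1}$. Conditionally on these, such a draw is bad with probability at most $q\pi$. Summing over $i$ and $u$, some draw is bad with probability at most $Nq\pi\le1/2$. In case (b), the reference run answers every draw using $F$, and a draw is bad if its coin is $1$ and $\phi(j)\in J\setminus F$. The same bound follows for any number of stages.

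The event that no draw is bad does not involve $\xi$. On this event, induction over the stages shows that the true run makes the same draws as the reference run and obtains no positive in $B$. Its output is therefore the same for both values of $\xi$, so its squared error averaged over $\xi$ is at least $\delta^2$. By \eqref{loss}, the ratio averaged over our instances is $\gtrsim Nq\gtrsim\min\{N,1/\pi\}$.

\emph{Enforcing $\pall\ge1$.} Raise the rate of stratum $(1,\dots,1)$ to $1$ in both runs. Here $o\ge1$, so this stratum is outside $B$. Its answers agree in the two runs, and the coupling argument still applies. The quantity $A$ increases by at most $1$. Since $q\ge1/(2N)$ and $|B|\ge2^{do}\ge2^{-d}K^{d-\varepsilon/4}$, we have $\sqrt q\,|B|\gtrsim1$. Hence \eqref{loss} remains true.
\end{proof}

\subsection{Hard Instances}

\begin{prop}[$\rho_r$ Lower Bound]\label{lower}
If $L$ is large and $L_0\asymp L$, then in every case of \eqref{rates} the hypothesis of Lemma~\ref{hide} holds with $\pi\lesssim1/t_r$.
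\end{prop}

\begin{proof}
Let $U=\lfloor L_0/(4d)\rfloor$. All random choices below are independent and uniform on the stated sets. For large $L$, the points we construct lie in $\Lambda_0$.

\minihead{One stage} Choose $z\in\Lambda_0$ and let $J=\down z$. Condition (a) holds with $\pi=L_0^{-d}$.

\minihead{Any number of stages, $d\ge2$} Let $F=\{j\in\Lambda_0:|j|\le dU\}$. Choose $z_1,\dots,z_{d-1}\in\langle U\rangle$, and fix $z_d$ by $|z|=dU+b$. With $J=F\cup\down z$, the pair is peaked. If $j\in J\setminus F$, then $j\le z$ and $|z|-|j|<b$, so $0\le z_i-j_i<b$ for every $i$. Condition (b) holds with $\pi=(b/U)^{d-1}$.

\minihead{Two stages, $d\ge2$} We also hide the height of the floor and the height of the peak above it. Let $s=\lceil U^{1/(d+1)}\rceil\ge b$. Choose $m\in dU+\langle U\rangle$, $\eta\in\{s+1,\dots,2s\}$ and $z_1,\dots,z_{d-1}\in\langle U\rangle$, and set $|z|=m+\eta$. Let $F_1=\{j\in\Lambda_0:|j|\le m\}$ and $J=F_1\cup\down z$. This pair is peaked.

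The event $j\in J\setminus F_1$ forces $|j|-2s\le m<|j|$ and $0\le z_i-j_i<2s$ for $i<d$. It has probability at most $(2s/U)^d$. Given $m$, the peak is uniform on $sU^{d-1}$ points. Both bounds in (a) are therefore $O(U^{-d^2/(d+1)})$.

\minihead{Three stages, $d=2$} We insert a ridge between the floor and the peak. Let $s=\lceil b^{5/3}\rceil$ and $W=\lceil U/b^{4/3}\rceil$, so that $b\le s\le W\le U$. Choose
\[
m\in4U+\langle U\rangle,\quad y\in U+\langle U\rangle,\quad \eta\in\{s+1,\dots,2s\},\quad y'\in\langle W\rangle,\quad \eta'\in\{b+1,\dots,2b\}.
\]
The ridge is $R=\{x:|x|=m+\eta,\ y-2b\le x_1<y+W\}$. The peak is given by $z_1=y+y'$ and $|z|=m+\eta+\eta'$. Set
\[
F_1=\{j\in\Lambda_0:|j|\le m\},\qquad F_2=F_1\cup\down R,\qquad J=F_2\cup\down z .
\]
The pair is peaked because $\eta'>b$. We check the three bounds in (a).

If $j\in J\setminus F_1$, then $j\le x$ for some $x\in R\cup\{z\}$, and $m<|j|\le|x|\le m+4s$. It follows that $y-6s<j_1<y+W$. This leaves at most $4s$ values of $m$ and $7W$ values of $y$. The probability is at most $28sW/U^2$.

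If $j\in J\setminus F_2$, then $j\le z$, and we claim that $|j|>m+\eta$. Otherwise some $x$ with $j\le x\le z$ has height $m+\eta$. It satisfies $z_1-2b\le x_1\le z_1$, so it lies in $R$, which contradicts $j\notin F_2$. Hence $|j|-2b\le m+\eta<|j|$ and $0\le y+y'-j_1<2b$. Given $m$ and $y'$, this leaves at most $2b$ values for each of $\eta$ and $y$. The probability is at most $4b^2/(sU)$.

Finally, given $m$, $y$ and $\eta$, the peak is uniform on $Wb$ points. All three probabilities are $O(b^{1/3}/U)$.

\minihead{One proxy} Let $g=\lfloor(L_0-1)^{1/r}\rfloor$ and choose $Y\in\langle g^r\rangle$. Let $Y_i$ be $Y$ with its last $r-i$ base-$g$ digits replaced by zeros. Take $z=Y+1$, $J=\down z$ and $F_i=\down Y_i$. If $j\in J\setminus F_i$, then $j-1$ and $Y$ have the same $i$th digit from the left. If $j=z$, they have the same last digit. So (a) holds with $\pi=1/g$.
\end{proof}

\section{Analysis (Upper Bounds)}

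We first express the error of the last stage in terms of the sets $S$ and $G$. We then show that the earlier stages keep these sets small while rarely overlooking a box of high rate. We repeatedly use $q(1-cq)^n\le1/(cn)$, valid for $q\in[0,1]$ and $c\in(0,1]$.

\subsection{Last Stage}

\begin{lemma}[Error of \textsc{Estimate}]\label{est}
We have $\tilde A\le2^dA$. If $I$ and $T$ are determined by earlier stages, then
\[
\frac{\Exp[(\hmu-\muall)^2]}{V/n}\lesssim n\max_{j\in\Lambda}q_jP(j\notin I)+\frac1{A^2}\,\Exp\sum_{j\in I}\frac{a_j^2}{T_j}.
\]
\end{lemma}

\begin{proof}
For $j\in\Lambda$, consider the strata with $2^{j_i-1}<k_i\le2^{j_i}$ for all $i$. There are at least $2^{|j|-d}$ of them, each has $p_k\ge q_j$, and these sets are disjoint for different $j$. This gives $\tilde A\le2^dA$.

Let $P_I$ and $Y_I$ be the sums of $p_k$ and $p_k\mu_k$ over the boxes in $I$. Let $\hat P$ be the total weight of the positives and $\hat Y$ their weighted sum of values. Given the earlier stages, these are unbiased for $P_I$ and $Y_I$. Each has conditional variance at most
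\[
\sum_{j\in I}\frac{|B_j|}{nT_j}\sum_{k\in B_j}p_k\le\sum_{j\in I}\frac{a_j^2}{nT_j}.
\]
Since $\hat P\hmu=\hat Y$, and $\hmu$ and all $\mu_k$ lie in $[0,1]$,
\[
\pall|\hmu-\muall|\le|P_I\hmu-Y_I|+\sum_{j\notin I}\sum_{k\in B_j}p_k\le|\hat P-P_I|+|\hat Y-Y_I|+\sum_j a_j\sqrt{q_j}\,\ind\{j\notin I\}.
\]
By Minkowski's inequality, the last sum has second moment at most $\tilde A^2\max_jq_jP(j\notin I)$. Square, take expectations and multiply by $n/A^2$.
\end{proof}

\begin{lemma}[Plug-in Allocation Upper Bound]\label{plug}
A survey of a fixed set $G$ satisfies $\Exp\sum_{g:Z_g>0}a_g^2/\tau^G_g\le2\tilde A^2$.
\end{lemma}

\begin{proof}
This is clear if $|G|\le1$. Otherwise let $\theta_g=q_g/|G|\le1/2$, and fix $g$ with $q_g>0$. For $g'\ne g$, the count $Z_{g'}$ given $Z_g$ is binomial with mean $(n-Z_g)\theta_{g'}/(1-\theta_g)\le2n\theta_{g'}$. Also,
\[
\Exp\big[Z_g^{-1/2};\,Z_g>0\big]\le\Big(\Exp\frac2{Z_g+1}\Big)^{1/2}\le\Big(\frac{2}{n\theta_g}\Big)^{1/2}.
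\]
By Jensen's inequality, $\Exp[\sqrt{Z_{g'}/Z_g};\,Z_g>0]\le2\sqrt{q_{g'}/q_g}$. Hence $\Exp[1/\tau^G_g;\,Z_g>0]\le2\tilde A/a_g$. Multiply by $a_g^2$ and sum.
\end{proof}

Call $j\in\Lambda$ \emph{covered} if $|j|\le H^*-D$, or $j\in S$, or $[j]_\lambda\in G$.

\begin{lemma}[MSE Upper Bound]\label{master}
Let $d\ge1$, $\lambda\ge1$ and $n\asymp N$. Suppose that $H^*$, $S$ and $G$ are computed from at most $N$ probes without using the pilot, and that $G$ is surveyed with fresh probes. Suppose also that $H^*$ is either $0$ or the height of a positive probe. Then lines \ref{lineI}--\ref{lineE} give
\[
\frac{\Exp[(\hmu-\muall)^2]}{V/N}\lesssim1+\sqrt L+\Exp|S|+\Exp|G|+n\max_jq_jP(j\text{ is not covered}).
\]
The term $\sqrt L$ can be omitted if $G$ is always empty.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{est}. A covered point $j$ is outside $I$ only if $[j]_\lambda\in G$ and the survey finds no positive there. As $q_{[j]_\lambda}\ge q_j$, conditioning on $G$ gives
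\[
nq_jP(j\notin I)\le nq_jP(j\text{ is not covered})+\Exp|G| .
\]
It remains to bound $\Exp\sum_{j\in I}a_j^2/T_j$, which we split into four parts.

The points of $S$ contribute at most $4\tilde A^2\,\Exp|S|$. The points with $\tau_j^\Lambda>0$ contribute at most $8\tilde A^2$, by Lemma~\ref{plug}.

Each of the at most $\lambda^d$ points $j$ with $[j]_\lambda=g$ has $a_j\le2^{d\lambda}a_g$. By Lemma~\ref{plug} applied conditionally on $G$, the points with $\tau^G_{[j]_\lambda}>0$ contribute at most
\[
8\lambda^{2d}4^{d\lambda}\tilde A^2\le8\cdot16^{d\lambda}\tilde A^2\le8\sqrt L\,\tilde A^2 .
\]

The remaining points have $|j|\le H^*-D$ and no positive in the pilot. They exist only if $H^*>0$. The pilot is independent of $H^*$, so their expected contribution given $H^*$ is at most
\begin{equation}\label{fallback}
\sum_{|j|\le H^*-D}4L^d\,4^{|j|}q_j(1-q_j/L^d)^n\le\frac{4L^{2d}}{n}\sum_{|j|\le H^*-D}4^{|j|}\le\frac4n\,4^{H^*}\ind\{H^*>0\},
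\end{equation}
where we used $4^D\ge L^{3d}$. Some probe at $j$ is positive with probability at most $Nq_j$. Therefore $\Exp[4^{H^*};H^*>0]\le N\sum_j4^{|j|}q_j\le N\tilde A^2$, and this part is $O(\tilde A^2)$.
\end{proof}

\subsection{Stage 1}

Let $M=\sum_{x\in X:\,|x|>H}q_{x^+}$ be the total rate left above the highest positive of Stage 1.

\begin{lemma}[$H$ Lower Bound and $M$ Upper Bound]\label{one}
For every integer $1\le h\le L$ and every $j\in\Lambda$,
\[
nq_jP(|j|>H+dh)\le(2L/h)^d,\qquad\text{and}\qquad n\,\Exp M\le(2L)^d .
\]
\end{lemma}

\begin{proof}
The $h^d$ points $x\in j-\langle h\rangle^d$ lie in $X$ and have $q_{x^+}\ge q_j$ and $|x^+|>|j|-dh$. If $|j|>H+dh$, none of them produced a positive. This has probability at most $(1-q_j(h/2L)^d)^n$, which gives the first claim.

For the second, fix $y>0$ with $y<\sum_{x\in X}q_{x^+}$. Let $u$ be the largest integer with $\sum_{x\in X:|x|>u}q_{x^+}>y$. If $M>y$, then $H\le u$, so no $x$ with $|x|>u$ produced a positive. Hence $P(M>y)\le\exp(-ny/(2L)^d)$. Integrate over $y$.
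\end{proof}

\subsection{Stage 2}\label{stage2}

Here $d\ge2$, $r\ge3$ and $L$ is large. Every net index $i$ satisfies $dw_i\le s_i/2\le L$. Heights in $\mathcal N_i$ are multiples of $w_i$, and we call the points of $\mathcal N_i$ at one height a \emph{layer}. There are at most $16s_i/w_i$ layers, each with at most $(2L/w_i)^{d-1}$ points. Thus
\[
\sum_i|\mathcal N_i|\lesssim t\sum_{i\ge0}(8/4^d)^i\lesssim t .
\]
We choose $C_0$ so that $\sum_i|\mathcal N_i|\le C_0t$, and assume $n\ge C_0t$. The nets then use at most $n$ probes, and $\nu\asymp n/t$. Since $D=O(\lambda)$, the same count shows that the set on line~\ref{lineG} has $O(t)$ points.

\begin{lemma}[Coverage]\label{cover}
For every $j\in\Lambda$, $nq_jP(j\text{ is not covered})\lesssim t$.
\end{lemma}

\begin{proof}
The event $|j|>H+dh$ contributes $O(t)$, by Lemma~\ref{one}. If $|j|\le H+2s_0$, then $j$ is covered, by line~\ref{lineG} and $H^*\ge H$. In the remaining case, some net index $i$ has $2s_i<|j|-H\le16s_i$. The point $g=[j]_{w_i}$ then belongs to $\mathcal N_i$ and has $q_g\ge q_j$.

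Given Stage 1, the pair $(i,g)$ fails to be positive with probability at most $(1-q_j)^\nu$, which contributes at most $n/\nu=O(t)$. If the pair is positive and kept, $j$ is covered through $S$, or through $G$ when $r=4$. If it is positive and not kept, then $|j|\le|g|+dw_i\le H^*-D$.
\end{proof}

The next lemma explains why so few stages suffice. A net point far above $H$ lies over a large region of at least the same rate, and Stage 1 has already bounded the total rate of such regions.

\begin{lemma}[$|S|$ Upper Bound]\label{size}
Let $Q$ be the sum of $w_i^d$ over the kept pairs. Then $\Exp Q\lesssim L/\lambda+L\lambda^{d-1}/\beta^2$.
\end{lemma}

\begin{proof}
Condition on Stage 1. To each point $g$ in one layer of $\mathcal N_i$, attach the set $g-\big(\langle w_i\rangle^{d-1}\times\langle s_i/2\rangle\big)$. These sets are disjoint, because a point of the layer is determined by its first $d-1$ coordinates. Their elements $x$ lie in $X$, have height above $H$, and satisfy $q_{x^+}\ge q_g$. Hence
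\begin{equation}\label{layer}
\sum_{g\text{ in the layer}}q_g\le\frac{2M}{s_iw_i^{d-1}} .
\end{equation}

List all pairs by decreasing height, breaking ties in a fixed way. If none is positive, then $Q=0$. Otherwise condition on the first positive pair. This fixes $H^*$, and each later pair $(i,g)$ is still positive with probability at most $\nu q_g$. Kept pairs with index $i$ have heights in $(H^*-dw_i-D,H^*]$, so they occupy at most $d+D/\lambda+1=O(1)$ layers. By \eqref{layer}, the later pairs contribute in expectation at most a constant times
\[
\sum_iw_i^d\cdot\frac{\nu M}{s_iw_i^{d-1}}=\nu M\sum_i\frac{w_i}{s_i}\lesssim\frac{\nu M}{\beta}.
\]
By Lemma~\ref{one}, the mean of the right side is $O(L^d/(t\beta))=O(L\lambda^{d-1}/\beta^2)$.

The first positive pair contributes at most $\max_iw_i^d$. Since $8^i\le dh$, we have $w_i\le\lambda(dh)^{2/3}$. Also $h^d\lesssim L^d/t\le L\lambda^{d-1}$. Thus $w_i^d\lesssim\lambda^d(L\lambda^{d-1})^{2/3}\lesssim L/\lambda$.
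\end{proof}

\subsection{Final Result}

\begin{theorem}\label{main}
Consider $K^d$ equal-sized strata with monotone positive rates and a statistic in $[0,1]$. Let $d\ge2$ and $1\le r\le\infty$, or let $d=1$ and $r$ be finite. For all $K\ge2$ and $N\ge1$,
\[
\rho_r\asymp\min\{N,t_r\},
\]
with $t_r$ as in \eqref{rates}. The constants depend only on $d$, and also on $r$ when $d=1$. The lower bound holds on instances with all $\sigma_k=1/4$. If $\varepsilon\in(0,1)$ is fixed, $K$ is large and $N\le K^{2d-\varepsilon}$, it holds, with a constant also depending on $\varepsilon$, on such instances with $\pall\ge1$.
\end{theorem}

\begin{proof}
For large $L$, the lower bounds follow from Lemma~\ref{hide} and Proposition~\ref{lower}, with $L_0=L-1$ or $L_0=\lfloor\varepsilon L/(4d)\rfloor$. For bounded $L$ we need only $\rho_r\gtrsim1$. This is case (b) of Lemma~\ref{hide} with $L_0=1$, $J=\{0\}$, $F=\emptyset$ and $\pi=1$.

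For the upper bounds, note that $V\ge1$, so a constant estimate gives $\rho_r\le N$. We may therefore assume that $N$ exceeds a large constant times $t_r$. Lemma~\ref{est} with $n=N$, $I=\Lambda$ and $T_j=L^{-d}$ gives $\rho_1\lesssim L^d$. As $\rho_r$ does not increase with $r$, this also settles bounded $L$. For large $L$ we apply Lemma~\ref{master} in four cases.

\minihead{$d\ge2$, $r=2$} Here $G=\emptyset$ and $|S|\le L^{d-1}(D+dh)$. By Lemma~\ref{one}, the coverage term is at most $(2L/h)^d$. Both quantities are $O(L^{d^2/(d+1)})$.

\minihead{$d\ge2$, $r=3$} We have $|G|=O(t)$ and $|S|\le Q$. By Lemmas~\ref{cover} and~\ref{size}, the ratio is $O(t+L\lambda^{d-1}/\beta^2)$. For $d\ge3$, the second term is $L\lambda^{d-1}=O(t)$. For $d=2$, both terms equal $L/\lambda^{1/3}$.

\minihead{$d=2$, $r=4$} Now $\beta=1$ and $S=\emptyset$. Each $w_i$-cell is a union of $\lambda$-cells, so $|G|\le O(t)+Q/\lambda^2$. Lemma~\ref{size} gives $\Exp|G|\lesssim L/\lambda$, and Lemma~\ref{cover} bounds the coverage term by the same order.

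\minihead{$d=1$, $r\ge2$} Take $n=\lfloor N/(r+1)\rfloor$, $W_i=\lceil L^{1-i/r}\rceil$ and $H_0=0$, and run the pilot in Stage 1. In Stage $i<r$, probe $n$ uniform points of $[H_{i-1},H_{i-1}+W_{i-1}]\cap\Lambda$. Let $H_i$ be the largest point with a positive, or $H_{i-1}$ if there is none. Use $H^*=H_{r-1}$, $G=\emptyset$ and $S=(H^*-D,H^*+W_{r-1}]\cap\Lambda$, so that $|S|\lesssim L^{1/r}$.

If $j$ is not covered, then $H_i+W_i<j\le H_{i-1}+W_{i-1}$ for some $1\le i<r$. The points $j-W_i,\dots,j$ then lay in the window of Stage $i$ and produced no positive. They make up at least a fraction $1/(3L^{1/r})$ of that window. The coverage term is therefore at most $3rL^{1/r}$.

All remaining cases follow because $\rho_r$ does not increase with $r$.
\end{proof}

\section{Comparison with \textsc{ABae}}

\subsection{Worst Case and Large Budgets}

\begin{prop}\label{abae}
Run \textsc{ABae} on the $K^d$ strata with $N_1\ge2$ pilot draws per stratum, with or without sample reuse. On some monotone instance with all $\sigma_k=1/4$, its MSE is $\gtrsim K^dV/N$.
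\end{prop}

\begin{proof}
Give rate $q=1/(2N_1)$ to the strata $(1,1,\dots,1)$ and $(2,1,\dots,1)$, and rate $0$ to the others. Their values are $\frac12\pm\frac14$ and $\frac12+\frac\xi4\pm\frac14$ respectively, for a uniform sign $\xi$. Then $\muall=\frac12+\frac\xi8$ and $V=2N_1$. With probability $\frac12\binom{N_1}{2}q^2(1-q)^{2N_1-2}\ge1/128$, the pilot finds exactly two positives in the first stratum, with different values, and none in the second. \textsc{ABae} then spends all of Stage 2 on the first stratum, and its output does not depend on $\xi$. Its MSE is thus at least a constant for one value of $\xi$, while $V/N\le2/K^d$.
\end{proof}

\begin{prop}\label{large}
If $N\ge L^{3d}K^{2d}$, a two-stage algorithm has MSE $O(V/N)$ on all monotone instances with $\pall\ge1$.
\end{prop}

\begin{proof}
Take $n=\lfloor N/2\rfloor$, run the pilot, and use $I=\Lambda$ and $T_j=(L^{-d}+\tau^\Lambda_j)/2$. We have $4^{|j|}\le K^{2d}$. Lemma~\ref{plug} and the first inequality of \eqref{fallback}, summed over all of $\Lambda$, give $\Exp\sum_ja_j^2/T_j\lesssim\tilde A^2+L^{3d}K^{2d}/n$. Since $A\ge\pall\ge1$, Lemma~\ref{est} completes the proof.
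\end{proof}

\subsection{Practical Considerations}

With monotone proxies, the worst-case factor of a two-stage method can be reduced from at least $K^d$ to $(\log K)^{d^2/(d+1)}$, up to constants, and no further. With two or more proxies, stages beyond the fourth improve the worst case only by a constant.

We have not optimized constants, and the choice of $\lambda$ requires very large $K$. The results therefore describe limits rather than a tuned procedure. The upper bounds rely on monotonicity, because the algorithm discards boxes that it has not sampled. Strata of unequal size, which arise from dependent proxies, are not treated here.

\end{document}
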